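# Does PageRank Recover the Density on Sparse Nearest-Neighbor Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary distribution of the random walk on a directed $k$-nearest-neighbor graph estimates the sampling density without access to any distances. Simulations suggest that it works for very small $k$. The existing guarantee requires $k\gg n^{2/(d+2)}$ and assumes an unproved regularity property of the stationary distribution. In this work, we analyze the sparse regime for twice continuously differentiable densities on the flat torus of dimension $d\ge2$. We first show that uniform convergence fails when $k$ grows at most logarithmically. We then prove that a polylogarithmic $k$ suffices, with an explicit error bound and no assumption on the stationary distribution. Finally, we show that damped PageRank averages converge to the solution of an elliptic equation in the same regime, although the directed graph Laplacian diverges pointwise.

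## 1 Introduction

Many datasets are available only as lists of nearest neighbors: each item points to the $k$ items most similar to it. Every vertex of the resulting graph has the same out-degree, so the density of the data appears to have been erased. Von Luxburg and Alamgir (2013) asked whether it can nevertheless be estimated. Hashimoto, Sun and Jaakkola (2015) proposed a simple answer, which is to run PageRank without damping. The walk drifts toward dense regions, and its stationary probability at a sample point $X_i$ should be proportional to $p(X_i)^{1+2/d}$.

Their theorem leaves two questions open. It requires $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$, whereas their experiments show accurate estimates at degrees near $\log n$. It also assumes that the rescaled stationary distributions are uniformly equicontinuous, which they conjecture to hold automatically. In this paper, we show that on the flat torus neither a polynomial degree nor this assumption is needed.

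Two features make the sparse regime difficult. First, the walk is *not reversible*. Its stationary distribution has no local formula, and the variational methods used for undirected graphs do not apply. Second, the signal is far smaller than the noise. Relative to the length of one step, the drift caused by the density has order $(k/n)^{1/d}$, while the drift caused by sampling has order $k^{-1/2}$. The noise enters nonlinearly, and for polylogarithmic $k$ every fixed power of it exceeds the signal. No expansion of fixed order can therefore isolate the limit.

We begin with a lower bound. If $k=O(\log n)$, the stationary distribution is wrong by a constant factor at some vertex, even for uniform data (Theorem 1).

Our main result shows that a power of $\log n$ is enough. In every dimension $d\ge2$, the predicted formula holds simultaneously at all vertices once $k\ge(\log n)^A$, where $A$ depends only on $d$ (Theorem 2). The proof expands in the noise to order $\log n$. An approximate reflection symmetry shows that every order contributes less mean drift than the density does. The same argument gives the continuum limit of the damped walk (Theorem 3).

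## 2 Related Works

Von Luxburg and Alamgir (2013) estimated the density from an unweighted graph by integrating local gradient estimates along shortest paths. Their analysis requires polynomial degree and is only sketched beyond dimension one. Terada and von Luxburg (2014), Arias-Castro (2017) and Arias-Castro et al. (2021) studied the related problem of embedding the points.

The closest work is Hashimoto et al. (2015), to whom the estimator and its limiting formula are due. They allow domains with boundary and more general neighborhood rules, which we do not. Ting et al. (2010) identified the limiting generator. Yuan et al. (2022) proved continuum limits for PageRank on directed geometric graphs on the torus. These analyses rest on pointwise convergence of the generator, which requires polynomial degree. For undirected graphs, spectral convergence is known at much smaller degrees (García Trillos and Slepčev, 2018; Calder and García Trillos, 2022; Armstrong and Venkatraman, 2023). Those proofs use self-adjointness.

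Our walk is a nonreversible random walk in a random environment. Bricmont and Kupiainen (1991), Sznitman and Zeitouni (2006) and Bolthausen and Zeitouni (2007) developed multiscale analyses of such models for $d\ge3$, when the disorder is small, stationary and isotropic. Exact symmetry makes the mean drift vanish in their setting. In ours the symmetry is broken, and the drift caused by its breaking is the quantity of interest. On the other hand, our disorder tends to zero with $n$. This removes the traps that are a main difficulty in those works, and our result does not address the planar problem at fixed disorder.

We borrow three techniques. The flow across scales is due to Polchinski (1984), and its use for the joint cumulants of a random equation is due to Duch (2021). The comparison of empirical and population operators after one smoothing step comes from collectively compact approximation (Anselone, 1971; von Luxburg et al., 2008). The passage to the limit uses perturbed test functions (Evans, 1989).

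## 3 Problem Formulation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $p\in C^2(\mathbb T)$ be a strictly positive density. Draw $X_1,\dots,X_n$ independently from $p$. The learner observes the directed graph in which $i\to j$ when $X_j$ is one of the $k$ nearest neighbors of $X_i$ among the other points. The walk has transition matrix
$$W_{ij}=\frac1k\,\mathbf 1\{i\to j\}.$$
A probability vector $\pi$ is stationary if $\pi W=\pi$. We ask for which sequences $k=k_n$ the error
$$\mathcal E_n(\pi):=\max_{i\le n}\left|\,n\pi_i-\frac{p(X_i)^{1+2/d}}{\int_{\mathbb T}p^{2+2/d}}\right|$$
tends to zero.

Write $v_d$ for the volume of the unit ball, and define
$$r:=\Big(\frac{k}{v_dn}\Big)^{1/d},\qquad \mathcal Lu:=\frac{p^{-2/d}}{2(d+2)}\big(\Delta u+2\nabla\log p\cdot\nabla u\big).$$
The neighborhood of $X_i$ has radius close to $r\,p(X_i)^{-1/d}$. The diffusion generated by $\mathcal L$ has invariant density proportional to $p^{2+2/d}$. Dividing by the density $p$ of the vertices gives the target in $\mathcal E_n$.

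### 3.1 Pointwise Consistency vs Convergence of the Walk

The graph Laplacian is pointwise consistent if $r^{-2}(W-I)u$ approaches $\mathcal Lu$ at the vertices for smooth $u$. The average of the $k$ displacements out of a vertex fluctuates by about $r/\sqrt k$. Hence $r^{-2}(W-I)u$ has noise of order $|\nabla u|/(r\sqrt k)$, which diverges when $k\ll n^{2/(d+2)}$. This is the origin of the degree condition in earlier work.

Convergence of the walk is a different property, because a trajectory averages these errors as it moves. It averages them with weights that depend on the same sample, however. We must show that this dependence creates no systematic drift.

## 4 Failure at Logarithmic Degree: A Lower Bound

We first show that the degree must grow faster than $\log n$.

**Theorem 1 (Failure at Logarithmic Degree).** *Let $p\equiv1$, and suppose that $k\to\infty$ with $k=O(\log n)$. There is $c>0$ such that, with probability tending to one, every stationary distribution satisfies $\mathcal E_n(\pi)\ge c$.*

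The proof is in Appendix A. A nearly uniform stationary distribution forces every in-degree to be close to $k$. A local fluctuation that lowers one in-degree by a fraction of order $t$ has probability at least $e^{-O(t^2k)}$. For small $t$, one of the roughly $n/k$ disjoint neighborhoods contains such a fluctuation.

This obstruction is local and disappears at slightly larger degrees. What remains is the possibility that small errors accumulate over long distances, which we rule out next.

## 5 A Uniform Error Bound at Polylogarithmic Degree

**Theorem 2 (Convergence of the Stationary Distribution).** *For every $d\ge2$ there are constants $A$ and $C_d$ with the following property. Suppose that*
$$(\log n)^A\le k\le n/(\log n)^A,$$
*and that $n$ is sufficiently large in terms of $p$. With probability at least $1-n^{-2}$, the graph is strongly connected and its stationary distribution satisfies*
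$$\mathcal E_n(\pi)\le e_n:=(\log n)^{C_d}\big(k^{-1/(4d+8)}+r^{1/2}\big).$$
*Throughout this range, $e_n\le1/\log n$.*

The first term of $e_n$ accounts for sampling noise, and the second for variation of the density within a neighborhood. Neither contains a negative power of $r$. Thus the noise is amplified by at most a polylogarithmic factor, although the walk needs about $r^{-2}$ steps to cross the torus. We have not optimized the exponents.

The proof occupies Appendices B–D and has three parts. We first replace the walk by a Laplacian plus a small random operator $U$ of short range. The mean drift of $U$ agrees with that of $\mathcal L$, and its law changes little under reflection through a nearby point. We next bound the joint cumulants of all terms in the perturbation series, one scale at a time. Finally, we use the truncated series to correct test functions. Integrating the corrected functions against $\pi$ identifies $\pi$ at a coarse scale and shows that it changes little as the scale is refined.

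**On the role of the dimension.** At a scale of $s$ neighborhoods, the bound for a joint cumulant of $q$ terms carries the factor $s^{(q-1)d-q}$. For $q\ge2$ the exponent is nonnegative whenever $d\ge2$, so summing over smaller scales costs at most a logarithm. Only the mean, $q=1$, has a negative exponent, and reflection supplies the missing power of $s$. When $d=1$ the exponent is negative for every $q$, and the argument does not apply.

### 5.1 Specializing Theorem 2 to Density Estimation

Because the torus has volume one, the normalizing constant can also be estimated from the graph.

**Corollary 1.** *Under the assumptions of Theorem 2, the estimator*
$$\widehat p_i:=\pi_i^{d/(d+2)}\cdot\frac1n\sum_{j=1}^n\pi_j^{-d/(d+2)}$$
*satisfies $\max_i|\widehat p_i-p(X_i)|=O(e_n)$ with probability at least $1-2n^{-2}$.*

Indeed, Theorem 2 gives $\widehat p_i=(1+O(e_n))\,p(X_i)\,n^{-1}\sum_j1/p(X_j)$. The last average has mean one, and Hoeffding's inequality applies to it.

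## 6 When the Walk Is Damped

Personalized PageRank stops the walk with probability $\alpha$ before each step. Averaging a signal $f$ at the stopping point gives the label-propagation estimate
$$u_n:=\alpha\sum_{j\ge0}(1-\alpha)^jW^jf .$$
The walk travels a macroscopic distance when $\alpha$ has order $r^2$. We take $\alpha=r^2/(1+r^2)$, so that $u_n-r^{-2}(W-I)u_n=f$.

**Theorem 3 (Continuum Limit of the Damped Walk).** *Assume the conditions of Theorem 2. Fix $f$ with $\|f\|_{C^1(\mathbb T)}\le1$, and let $u$ solve $u-\mathcal Lu=f$. With probability at least $1-n^{-2}$,*
$$\max_{i\le n}|u_n(i)-u(X_i)|\le e_n .$$

The proof is in Appendix E. It constructs a uniformly small correction to $u$ that cancels the divergent part of $r^{-2}(W-I)u$, and then applies the maximum principle.

## 7 Discussion and Future Work

Our results show that the threshold $n^{2/(d+2)}$ limits pointwise consistency but does not limit the walk. On the torus, the degree needed for uniform convergence of the stationary distribution lies between $\log n$ and a fixed power of $\log n$.

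Two questions remain. We do not know whether $k/\log n\to\infty$ already suffices, since our proof loses logarithmic factors at each order of the expansion. We also do not treat domains with boundary or curved manifolds. Near a boundary the reflection symmetry fails at leading order, so a separate analysis of the boundary layer would be needed.

## A Proof of Theorem 1

Rescale lengths by $1/r$ and replace the sample by a Poisson process of intensity $k/v_d$. Let $t>0$ be a small constant, and put $c_1=1/(6d)$ and $s=1-c_1t$. Consider the following event, which is determined by the points in $B(0,3)$:

1. The ball $B(0,t^2)$ contains a point.
2. Every open ball of radius $s$ whose boundary meets $B(0,t^2)$ contains more than $k$ points.
3. The ball $B(0,s+t^2)$ contains at most $(1-c_1t/4)k$ points.

On this event, let $x$ be a point in $B(0,t^2)$. If $y\to x$, the open ball $B(y,|y-x|)$ contains at most $k$ points. If also $|y-x|\ge s$, it contains a ball of radius $s$ with $x$ on its boundary, contradicting item 2. By item 3, the in-degree of $x$ is therefore at most $(1-2c)k$, where $c=c_1t/8$. If $\mathcal E_n(\pi)\le c$, stationarity at $x$ gives $1-c\le(1-2c)(1+c)$, which is false.

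To bound the probability of the event, multiply the intensity by $1+t$ on $B(0,3)\setminus B(0,1)$. For small $t$, each ball in item 2 has at least a third of its volume in this annulus. Its expected count is then at least $k(1-t/6)(1+t/3)\ge(1+t/9)k$. The ball in item 3 has expected count at most $(1-c_1t/2)k$. By the uniform law of large numbers over balls, the event has probability tending to one under the modified intensity.

The likelihood ratio has second moment at most $\exp(3^dt^2k)$. By Cauchy–Schwarz, the original probability is at least $\frac14\exp(-3^dt^2k)$, which exceeds $n^{-1/2}$ for small $t$ and large $n$. The torus contains order $n/k$ disjoint translates of $B(0,3)$. The event fails in all of them with probability $\exp(-\Omega(\sqrt n/k))=o(n^{-1/2})$. The process has exactly $n$ points with probability of order $n^{-1/2}$, and conditioning on this proves the theorem. ∎

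## B Reduction to a Small Random Operator

### B.1 Conventions

We count each vertex as one of its own neighbors and, from now on, write $k$ for the former $k+1$. The stationary distributions are unchanged. The rescaled generator is multiplied by $1+O(1/k)$, which changes $u_n$ by $O(1/k)$ by the resolvent identity.

Rescale the torus to side length $L=1/r$, and set
$$\rho(x)=p(x/L),\qquad\sigma=\rho^{-1/d},\qquad a=\frac{\sigma^2}{2(d+2)},\qquad\beta=2\nabla\log\rho .$$
Then $|\beta|=O(1/L)$ and $|\nabla\beta|=O(1/L^2)$. Replace the sample by a Poisson process $\xi$ of intensity $k\rho/v_d$, which has $n$ points on average. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. All our failure probabilities will be negligible, so they remain negligible after conditioning on $|\xi|=n$.

The parameters are
$$h=k^{-1/(2d+4)},\quad\varepsilon=h+L^{-1},\quad\nu=\sqrt\varepsilon,\quad\Lambda=\nu L,\quad N=\lceil\log n\rceil .$$
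Note that $\Lambda\ge\sqrt L$. Constants $C$ and $c$ depend only on $d$ and $p$. The letter $K$ denotes a quantity $C(\log n)^b$, where $b$ depends only on $d$, and may change from line to line. The quantities $K_0,K_1,\dots$ are fixed ones of this form. Only finitely many exponents $b$ occur, and none depends on $A$. We choose $A$ so large that $K\nu\le1/\log n$ for all of them.

For an operator on bounded functions, $\|\cdot\|$ is the supremum-norm operator norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a $C^1$ function or vector field, put
$$[\Phi]_R=\sup|\Phi|+R\sup|\nabla\Phi| .$$
If a quantity depends on $\Phi$ only through a ball of radius at least $R$, a smooth cutoff lets us take these suprema over the doubled ball, at the cost of a constant. We call this *localization*.

Fix a smooth radial probability density $\theta$ that is positive on the open unit ball and zero elsewhere. Write $\theta_s(x)=s^{-d}\theta(x/s)$ and $M_sg=\theta_s*\theta_s*g$.

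### B.2 One Step of the Walk

For every point $x$ of the torus, let $P(x,\cdot)$ be uniform on the $k$ points of $\xi$ nearest to $x$. Points tied at the largest distance, denoted $\operatorname{rad}(x)$, share the remaining mass equally. On the vertices, $P$ is almost surely our walk. On the negligible event $|\xi|<k$, set $P=I$.

Let $\bar P(x,\cdot)$ be the uniform distribution on $B(x,\sigma(x))$. For $\varphi\in C^2$,
$$(\bar P-I)\varphi=aQ\Delta\varphi,\qquad Qg(x):=\int g(x+\sigma(x)y)\,g_0(y)\,dy, \tag{1}$$
where $g_0$ is a radially decreasing probability density on the unit ball. To see this, consider the radial function that vanishes outside the unit ball and has derivative $-(1-s^d)/(dv_ds^{d-1})$ at radius $s<1$. Its Laplacian is $v_d^{-1}\mathbf 1_{B(0,1)}-\delta_0$. Testing against $|y|^2$ shows that its integral is $1/(2(d+2))$, and $g_0$ is its normalization.

Define the deterministic operator
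$$S=aQM_1a^{-1}.$$
It has bounded range, is within $O(1/L)$ of a Markov operator, and maps functions bounded by one to $C$-Lipschitz functions. Changing $\sigma$ by at most $\eta$ changes $\bar P$, $Q$ and $S$ by $O(\eta)$ in norm. For $Q$, this follows from the radial monotonicity of $g_0$.

Call $\xi$ *regular* in a set if every axis-parallel cube of side $h$ in that set contains $1\pm Ch$ times its expected number of points. Let $\mathcal G$ be the event that $\xi$ is regular in the whole torus. Sandwich each cube between boxes from a grid of mesh comparable to $h^2$, and apply the Chernoff bound. This gives
$$\mathbb P(\mathcal G^c)\le n^C\exp(-ckh^{d+2})=n^C\exp(-c\sqrt k),$$
which is negligible.

**Lemma 1.** *On $\mathcal G$, the following hold.*

*(i) $|\operatorname{rad}-\sigma|\le C\varepsilon$, and $|(P-\bar P)g|\le C\varepsilon\operatorname{Lip}(g)$.*

*(ii) $\|(P-\bar P)P\|+\|(P-\bar P)S\|\le C\varepsilon$.*

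*(iii) If two regular configurations differ in $j$ points of $B(x,C)$, their rows $P(x,\cdot)$ differ by at most $2j/k$ in norm.*

*Proof.* Tile a neighborhood of $x$ by cubes of side $h$. A ball of bounded radius $s$ contains $k((s/\sigma(x))^d+O(\varepsilon))$ points, which bounds $\operatorname{rad}(x)$. A cube inside $B(x,\sigma(x)-C\varepsilon)$ has the same mass under $P(x,\cdot)$ and $\bar P(x,\cdot)$ up to a factor $1+O(\varepsilon)$. The other cubes have total mass $O(\varepsilon)$ under both. Hence, if $g$ oscillates by at most $\eta$ on each cube,
$$|(P-\bar P)g(x)|\le C\eta+C\varepsilon\sup_{B(x,C)}|g| .$$
Applying this to $g-g(x)$ proves (i).

If $x'$ and $x''$ lie in one cube, both of their rows give mass $1/k$ to every point of $\xi$ in $B(x',\sigma(x')-C\varepsilon)$. These points carry mass $1-O(\varepsilon)$. Thus $Pg$ oscillates by at most $C\varepsilon\sup|g|$ on each cube. The same holds for $Sg$, so the display gives (ii).

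Adding one point gives it mass at most $1/k$ and can only lower the masses of the other points. This proves (iii). ∎

### B.3 Removing the Smallest Scale

Let $J=(I-S)P^T$ and $\bar J=(I-S)\bar P^T$. We can fix a constant integer $T\ge2$ such that, on $\mathcal G$ and for large $n$,
$$\|J\|,\ \|\bar J\|\le1/2 .$$
Indeed, Lemma 1(ii) and telescoping give $\|P^T-\bar P^{T-1}P\|\le CT\varepsilon$. For $|x-x'|\le C$, the rows of $\bar P^{T-1}$ at $x$ and $x'$ are within $O(T^2/L)$ of two translates of a convolution power of the uniform law on a ball. By the local central limit theorem, the total variation distance between these translates tends to zero as $T\to\infty$. So $\|(I-S)\bar P^{T-1}\|\le1/4$ for suitable $T$, and the claim follows.

Define
$$D=P^T\sum_{j<N^3}J^j,\qquad H=(I+P+\dots+P^{T-1})\sum_{j<N^3}J^j .$$
On $\mathcal G$ both have bounded norm. Since $SP^T=P^T-J$,
$$I=SD+(I-P)H+J^{N^3}. \tag{2}$$

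**Lemma 2.** *There is a deterministic operator $\bar D$, of bounded norm and range $K$, such that $\|D-\bar DP\|\le C\varepsilon$ on $\mathcal G$. Within distance $K$ of any given point, its rows are within $K/L$ of those of convolution with a signed measure of total mass one.*

*Proof.* In each term $P^TJ^j$, replace every $P$ except the rightmost by $\bar P$, working from left to right. The resulting sum is $\bar DP$, where
$$\bar D=\bar P^{T-1}+\sum_{1\le j<N^3}\bar P^T\bar J^{j-1}(I-S)\bar P^{T-1}.$$
In each error term, the factor $P-\bar P$ is followed by $P$ or by $(I-S)P$, so Lemma 1(ii) applies. All but a bounded number of the blocks are $J$ or $\bar J$. The total error is at most $C\varepsilon\sum_j(j+1)2^{-j}$.

Freezing $\sigma$ at the given point changes the relevant rows by at most $K/L$. The frozen $\bar P$ and $S$ are convolutions of mass one, and the frozen $I-S$ has mass zero. ∎

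### B.4 The Operator $U$

For a vector field $\Phi$, let $I_x\Phi(y)=\int_0^1\Phi(x+t(y-x))\cdot(y-x)\,dt$, and put
$$V\Phi(x)=\big((P-\bar P)I_x\Phi\big)(x).$$
Then $V\nabla\varphi=(P-\bar P)\varphi$.

All the estimates above concern individual rows and use regularity only within their range. Fix $K_0=CN^3$ with $C$ large, and let $\mathcal G_x$ be the event that $\xi$ is regular in $B(x,K_0)$. On $\mathcal G_x$, the value $DV\Phi(x)$ is determined by this ball, and the estimates apply to every row that it involves. Define
$$U\Phi(x)=\mathbf 1_{\mathcal G_x}\,a(x)^{-1}\,DV\Phi(x).$$

For a point $z$, define the reflections $\psi^z(x)=\psi(2z-x)$ of a function and $\Phi^z(x)=-\Phi(2z-x)$ of a vector field. Put $U^z\Phi=(U\Phi^z)^z$. Every step of the construction commutes with reflection. Thus $U^z$ is the operator built from the reflected configuration and the density $\rho^z$.

**Lemma 3.** *The operator $U$ has the following properties.*

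*(i) $U\Phi(x)$ depends only on $\xi$ and $\Phi$ in $B(x,K_0)$, and $|U\Phi(x)|\le C\varepsilon[\Phi]_1$.*

*(ii) For each $z$, there is a coupling of $U$ with a copy $U'$ of $U^z$ such that, for all $x$ and $\Phi$,*
$$\mathbb E|U\Phi(x)-U'\Phi(x)|\le K[\Phi]_1\,\frac{1+|x-z|}{L}.$$

*(iii) For a constant unit vector $e$, we have $|\mathbb E\,Ue(x)-\beta(x)\cdot e|\le K\varepsilon/L$.*

*Proof.* Part (i) follows from Lemma 1(i) and the bound on $\|D\|$.

For (ii), couple Poisson processes $\xi$ and $\xi'$ of intensities $k\rho/v_d$ and $k\rho^z/v_d$ so that they share a process of the minimum intensity. Primes denote objects built from $\xi'$ and $\rho^z$. Put
$$\tau=\frac{|(\xi\triangle\xi')\cap B(x,K_0)|}{k}+\frac{K_0+|x-z|}{L}.$$
Since $|\rho-\rho^z|\le C(K_0+|x-z|)/L$ on this ball, $\mathbb E\tau\le K(1+|x-z|)/L$. On $\mathcal G_x\cap\mathcal G_x'$, the relevant rows of $P$, $\bar P$, $S$ and $a^{-1}$ change by $O(\tau)$. Because $J$ and $J'$ have norm at most $1/2$, the relevant rows of $D$ also change by $O(\tau)$, and the same holds for $\bar D$. Hence $|U\Phi(x)-U'\Phi(x)|\le C\tau[\Phi]_1$. The complementary event is negligible.

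For (iii), we use this coupling with $z=x$, so that $\mathbb E\tau\le K/L$. All variables below are polynomially bounded, so we may discard irregular configurations. Let $b=Ve$, which is $O(\varepsilon)$. Write
$$Db(x)=\bar DPb(x)+Z_1,\qquad Z_1=(D-\bar DP)b(x).$$
Since $e^x=-e$, the variable $Z_1'$ has the law of $-Z_1$. Both factors in $Z_1$ are $O(\varepsilon)$, and both change by $O(\tau)$. Therefore
$$2|\mathbb EZ_1|\le\mathbb E|Z_1-Z_1'|\le K\varepsilon/L .$$

It remains to compute $\mathbb E\,Pb(x)$. Let $b^+(y)=k^{-1}\sum e\cdot(y'-y)$, where the sum runs over the $k-1$ points $y'$ of $\xi$ nearest to $y$. This is the value of $b(y)$ after adding $y$ to $\xi$, and it is also $O(\varepsilon)$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{y\in\xi}F(y,\xi)=\int\mathbb EF(y,\xi\cup\{y\})\,\lambda(dy)$ for a Poisson process of intensity $\lambda$. It gives
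$$\mathbb E\,Pb(x)=\frac1{v_d}\int_{B(x,\sigma(x))}\rho(y)\,\mathbb Eb^+(y)\,dy+\mathbb EZ_2,$$
where
$$Z_2=\frac1{v_d}\int\big(\mathbf 1_{B(x,\operatorname{rad}(x))}-\mathbf 1_{B(x,\sigma(x))}\big)(y)\,\rho(y)\,b^+(y)\,dy .$$

Again $Z_2'$ has the law of $-Z_2$. The integral is over a shell of volume $O(\varepsilon)$, so
$$|Z_2-Z_2'|\le C\varepsilon\big(\tau+|\operatorname{rad}(x)-\operatorname{rad}'(x)|\big).$$
Both radii lie between those of the Poisson processes $\xi\cup\xi'$ and $\xi\cap\xi'$. For each of these, the radius has the law of $\mu^{-1}(Y)$, where $\mu(s)$ is the expected count in $B(x,s)$ and $Y$ is Gamma with shape $k$. The two inverse functions differ by $O(1/L)$ on $[k/2,2k]$. Hence $\mathbb E|\operatorname{rad}(x)-\operatorname{rad}'(x)|\le C/L$, and $|\mathbb EZ_2|\le K\varepsilon/L$.

Given $\operatorname{rad}(y)=s$, the $k-1$ nearer points are independent with density proportional to $\rho$ on $B(y,s)$. For bounded $s$, Taylor expansion shows that their mean displacement is $s^2\nabla\log\rho(y)/(d+2)+O(L^{-2})$. Thus
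$$\mathbb Eb^+(y)=a(y)\beta(y)\cdot e+O(\varepsilon/L).$$
The field $a\beta$ varies by at most $K/L^2$ over distance $K$. It follows that $\mathbb E\,Pb=a\beta\cdot e+O(K\varepsilon/L)$ everywhere. By Lemma 2, the same holds for $\bar D\,\mathbb E\,Pb$. Dividing by $a(x)$ proves (iii). ∎

Write $\Phi=\Phi(x)+(\Phi-\Phi(x))$. Applying (iii) to the first term, and (i) with localization to the second, gives
$$|\mathbb E\,U\Phi(x)-\beta(x)\cdot\Phi(x)|\le K\varepsilon[\Phi]_R/R,\qquad1\le R\le L. \tag{3}$$

## C A Multiscale Bound

### C.1 The Flow Across Scales

Let $\zeta_s(x)=-2(x/s)\theta_s(x)$. Since $\theta$ is radial, $\zeta_s=\nabla\eta_s$ for a radial function $\eta_s$ supported in $B(0,s)$, with $|\eta_s|\le Cs^{1-d}$. Also $\operatorname{div}\zeta_s=2\,\partial_s\theta_s$. Define
$$\mathsf C_Rg=\int_1^R\eta_s*\theta_s*g\,ds,\qquad\Gamma_R=\nabla\mathsf C_R,\qquad U_R^m=U(\Gamma_RU)^{m-1}.$$
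Then
$$\Delta\mathsf C_R=M_R-M_1. \tag{4}$$

Write $\theta_{s,w}=\theta_s(\cdot-w)$ and $\zeta_{s,w}=\zeta_s(\cdot-w)$, and let $\langle\cdot,\cdot\rangle$ be the Lebesgue pairing. The product rule gives
$$\partial_s\langle\psi,U_s^m\Phi\rangle=\sum_{\substack{m'+m''=m\\ m',m''\ge1}}\int\langle\psi,U_s^{m'}\zeta_{s,w}\rangle\,\langle\theta_{s,w},U_s^{m''}\Phi\rangle\,dw. \tag{5}$$
The value $U_R^m\Phi(x)$ depends only on $\xi$ and $\Phi$ within distance $m(K_0+2R)$ of $x$. The operator $\Gamma_R$ commutes with reflections.

A *list* $\mathbf X$ consists of $q\ge1$ triples $(m_i,\psi_i,\Phi_i)$, with integers $m_i\ge1$ and deterministic $C^1$ test functions. Its *order* is $m=\sum_im_i$. It is *anchored* in a ball if at least one of its $2q$ test functions is supported there. Put
$$[\mathbf X]_R=\prod_i[\psi_i]_R[\Phi_i]_R,$$
which is nondecreasing in $R$. Let $\kappa_R(\mathbf X)$ be the joint cumulant of the $q$ variables $\langle\psi_i,U_R^{m_i}\Phi_i\rangle$. Let $\kappa^z_R(\mathbf X)$ be the same cumulant with $U^z$ in place of $U$. It equals $\kappa_R$ of the reflected list.

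We use three standard facts about joint cumulants.

- A cumulant vanishes if its arguments split into two independent nonempty families.
- A cumulant of $q$ variables is a sum of at most $q^q$ products of joint moments, with coefficients at most $q!$ in absolute value.
- For a family $\mathbf Y$ of variables,
$$\kappa(X'X'',\mathbf Y)=\kappa(X',X'',\mathbf Y)+\sum_I\kappa(X',\mathbf Y_I)\,\kappa(X'',\mathbf Y_{I^c}), \tag{6}$$
where $I$ runs over all subsets of the indices of $\mathbf Y$.

**Proposition 1.** *There are $K_1$ and $K_2$ with the following property. Let $1\le R\le\Lambda$ and $t\ge R$. Let $\mathbf X$ have order $m\le4N^2$ and be anchored in $B(y,t)$. Put*
$$\alpha_{m,q}=q!\,(K_1\nu)^mK_2^{m-q},\qquad\gamma=(q-1)d-q .$$
*Then, for every $z$,*
$$|\kappa_R(\mathbf X)|\le\alpha_{m,q}\,t^dR^\gamma[\mathbf X]_R, \tag{7}$$
$$|\kappa_R(\mathbf X)-\kappa^z_R(\mathbf X)|\le\alpha_{m,q}\,t^dR^\gamma[\mathbf X]_R\,\frac{t+|y-z|}{\Lambda}. \tag{8}$$

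*Proof.* We use induction on $m-q$. By reflection, (7) implies the same bound for $\kappa_R^z$. No factor $K$ below depends on $K_1$, $K_2$ or the stage of the induction.

**Base case, $m=q\ge2$.** Here
$$\kappa_R(\mathbf X)=\int\prod_i\psi_i(x_i)\;\kappa\big(U\Phi_1(x_1),\dots,U\Phi_q(x_q)\big)\,dx_1\cdots dx_q .$$
The integrand vanishes unless all the $x_i$ are within $2qK_0$ of each other and one is within $t+K_0$ of $y$. This region has volume at most $K^qt^d$. Since $q\le4N^2$, Lemma 3(i) gives
$$|\kappa_R(\mathbf X)|\le(K\varepsilon)^q\,t^d[\mathbf X]_1. \tag{9}$$
Replacing the variables one at a time and using Lemma 3(ii) gives
$$|\kappa_R(\mathbf X)-\kappa_R^z(\mathbf X)|\le K^q\varepsilon^{q-1}t^d[\mathbf X]_1\,\frac{t+|y-z|}{L}.$$
We have $\gamma\ge0$, $\varepsilon\le\nu$ and $1/L=\nu/\Lambda$. Both claims follow for large $K_1$.

**Base case, $m=q=1$.** Now $\gamma=-1$. Inequality (7) follows from (3) and $|\beta|\le C/L\le C\nu/R$. For (8), split $\Phi=\Phi(x)+(\Phi-\Phi(x))$ at each $x$. By Lemma 3(iii), the constant part contributes at most $C[\Phi]_R/L$ to each of $\mathbb EU\Phi(x)$ and $\mathbb EU^z\Phi(x)$. This suffices because $1/L\le(\nu/R)(t/\Lambda)$. By Lemma 3(ii) and localization, the other part contributes at most $K[\Phi]_R(1+|x-z|)/(RL)$ to their difference. Integrating against $\psi$ over $B(y,t+K_0)$ proves (8). We now fix $K_1$.

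**Inductive step.** Suppose $m>q$. Since $\Gamma_1=0$, we have $\kappa_1(\mathbf X)=0$. By (5),
$$\kappa_R(\mathbf X)=\int_1^R\!\!\int F_s(w)\,dw\,ds .$$
Here $F_s(w)$ is the sum, over $i$ and $m'+m''=m_i$, of the cumulants $\kappa(X'X'',\mathbf Y)$, where
$$X'=\langle\psi_i,U_s^{m'}\zeta_{s,w}\rangle,\qquad X''=\langle\theta_{s,w},U_s^{m''}\Phi_i\rangle,$$
and $\mathbf Y$ consists of the other $q-1$ variables at scale $s$. There are at most $m$ terms. Define $F^z_s$ in the same way from $U^z$. By finite dependence, $F_s(w)$ and $F_s^z(w)$ depend on the test functions only within distance $Ks$ of $w$. In particular, they vanish unless $|w-y|\le Kt$.

Apply (6). Each resulting list contains $\zeta_{s,w}$ or $\theta_{s,w}$, so it is anchored in $B(w,s)$. Both of these functions have $[\,\cdot\,]_s\le Cs^{-d}$. In each term of (6), the orders sum to $m$ and the lengths sum to $q+1$, so the induction hypothesis applies. The powers of $s$ in the two kinds of term are
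$$s^{d}\,s^{qd-(q+1)}\,s^{-2d}=s^{\gamma-1}\qquad\text{and}\qquad s^{2d}\,s^{(q-1)d-(q+1)}\,s^{-2d}=s^{\gamma-1}.$$
The factorials sum to
$$(q+1)!+\sum_{j=0}^{q-1}\binom{q-1}{j}(j+1)!\,(q-j)!\le3q^2\,q! .$$
With $\alpha'=\alpha_{m,q}/K_2$, we obtain
$$|F_s(w)|\le K\alpha's^{\gamma-1}[\mathbf X]_s,\qquad|F_s(w)-F_s^z(w)|\le K\alpha's^{\gamma-1}[\mathbf X]_s\,\frac{s+|w-z|}{\Lambda}. \tag{10}$$
These two bounds do not use the anchor of $\mathbf X$.

If $q\ge2$, then $\gamma\ge0$ and $\int_1^Rs^{\gamma-1}ds\le R^\gamma\log n$. Integrating (10) over $|w-y|\le Kt$ proves (7) and (8) with $K\alpha'$ in place of $\alpha_{m,q}$.

If $q=1$, write $F_s(w)=F_s(w;\psi,\Phi)$, which is bilinear in $(\psi,\Phi)$. Decompose it as
$$F_s\big(w;\psi(w),\Phi(w)\big)+F_s\big(w;\psi-\psi(w),\Phi\big)+F_s\big(w;\psi(w),\Phi-\Phi(w)\big).$$
After localization to $B(w,Ks)$, the last two lists have $[\,\cdot\,]_s\le K(s/R)[\mathbf X]_R$. They therefore obey (10) with $(sR)^{-1}[\mathbf X]_R$ in place of $s^{-2}[\mathbf X]_s$. Their integrals satisfy (7) and (8) with $K\alpha'$.

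For the first term, reflect through $w$. This preserves the constant function $1$, the function $\theta_{s,w}$ and the field $\zeta_{s,w}$, and it reverses every constant vector $e$. Hence
$$F_s^w(w;1,e)=-F_s(w;1,e).$$
The second bound in (10), with $z=w$, now gives
$$|F_s(w;1,e)|\le\frac{K\alpha'|e|}{s\Lambda}.$$
The same bound holds for $F^z_s(w;1,e)=-F_s(2z-w;1,e)$. So the first term contributes at most $K\alpha't^d[\mathbf X]_R/\Lambda$ to each of $\kappa_R$ and $\kappa_R^z$. Since $1/\Lambda\le R^{-1}\min(1,t/\Lambda)$, it also satisfies both claims with $K\alpha'$.

Choosing $K_2$ larger than the total factor $K$ closes the induction. ∎

### C.2 Moment Bounds

Let $[\Phi]_{R,y}$ denote $[\Phi]_R$ with the suprema taken over $B(y,KR)$, where $K$ is large enough for localization. Suppose that $1\le R\le\Lambda$, that $m\le N$, and that $\psi$ is supported in $B(y,R)$.

Apply (7) with $t=R$ to $j$ copies of $(m,\psi,\Phi)$. As long as $jm\le4N^2$, the $j$th cumulant of $\langle\psi,U_R^m\Phi\rangle$ is at most $j!\,M^j$, where $M=(K_1K_2\nu)^mR^{d-1}[\psi]_R[\Phi]_R$. Summing over partitions bounds an even $q$th moment by $q^{2q}M^q$. Rounding $q$ up to an even integer and localizing, we get
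$$\|\langle\psi,U_R^m\Phi\rangle\|_q\le(K_3\nu)^mR^{d-1}[\psi]_R[\Phi]_{R,y},\qquad 1\le q\le2N^2/m. \tag{11}$$

The first-order term has a better bound after subtracting the drift. By (3), the variable $\theta_R*(U\Phi-\beta\cdot\Phi)(y)$ has mean at most $K\varepsilon[\Phi]_R/R$ in absolute value. By (9), its $j$th cumulant for $2\le j\le2N$ is at most
$$(K\varepsilon[\Phi]_R)^jR^{d-jd}\le(K\varepsilon[\Phi]_R/R)^j .$$
Define
$$G=G_{R,\Phi}:=\sum_{m=1}^{N-1}U_R^m\Phi .$$
Since $\varepsilon=\nu^2$, summing the geometric series in (11) gives
$$\|\theta_R*G(y)\|_{2N}\le\frac{K\nu[\Phi]_{R,y}}{R},\qquad\|\theta_R*(G-\beta\cdot\Phi)(y)\|_{2N}\le\frac{K\nu^2[\Phi]_{R,y}}{R}. \tag{12}$$

We pass to suprema as follows. For a kernel $\eta$ and a random function $Y$, Hölder's inequality and $L^{d/(2N)}\le C$ give
$$\big\|\sup|\eta*Y|\big\|_{2N}\le C\Big(\int|\eta|+\sup|\eta|\Big)\sup_y\|Y(y)\|_{2N}. \tag{13}$$
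By Markov's inequality, a random variable exceeds $\log n$ times its $L^{2N}$ norm only with negligible probability.

### C.3 Corrected Test Functions

**Lemma 4.** *Let $\varphi\in C^2$ be deterministic, $\Phi=\nabla\varphi$ and $1\le R\le\Lambda$. Put $G=G_{R,\Phi}$ and*
$$\chi=\mathsf C_RG+HV(\Phi+\Gamma_RG).$$
*On $\mathcal G$,*
$$\big|(P-I)(\varphi+\chi)-aQ(\Delta\varphi+M_RG)\big|\le\operatorname{Err}(R,\Phi), \tag{14}$$
*where $\|\operatorname{Err}(R,\Phi)\|_{2N}/[\Phi]_R$ is negligible, uniformly in $R$ and $\Phi$.*

*Proof.* Let $\varphi_1=\varphi+\mathsf C_RG$ and $g=V\nabla\varphi_1$. By (1) and (4),
$$(P-I)\varphi_1=aQ(\Delta\varphi+M_RG-M_1G)+g .$$
We have $U\nabla\varphi_1=G+U_R^N\Phi$. On $\mathcal G$, identity (2) therefore gives
$$g=aQM_1(G+U_R^N\Phi)+(I-P)Hg+J^{N^3}g .$$
Thus the difference in (14) equals $aQM_1U_R^N\Phi+J^{N^3}g$.

By (11) with $\psi=\theta_{1,y}$, followed by (13), the supremum of the first term has $L^{2N}$ norm at most $CL^d(K_3\nu)^N[\Phi]_R$. The coefficient is negligible because $K_3\nu\le1/\log n$. For the second term, the crude bound $[\Gamma_RY]_1\le CL\sup|Y|$ gives $\sup|g|\le(CL)^N[\Phi]_1$. The coefficient $2^{-N^3}(CL)^N$ is negligible as well. ∎

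## D Proof of Theorem 2

Work on $\mathcal G$, and let $\pi$ be any stationary distribution. Define a positive measure $\omega$ by $\omega(g)=\pi(aQg)$, and set
$$\omega_R=\theta_R*\theta_R*\omega,\qquad\mathfrak m=\sup_x\omega(B(x,1)).$$
The total mass of $\omega$ is of order one, so $\mathfrak m\ge cL^{-d}$. For $1\le R\le\Lambda$, we have $\theta_R*\omega\le C\mathfrak m$, and $\omega_R$ is $C\mathfrak m$-Lipschitz. Since $\theta*\theta$ is bounded below on the unit ball, $\mathfrak m\le C\sup\omega_1$.

Integrating (14) against $\pi$ eliminates the term containing $P-I$ and leaves
$$|\omega(\Delta\varphi+M_RG)|\le\operatorname{Err}(R,\Phi). \tag{15}$$
The variables $Y_x$ and $Y_x'$ below do not depend on the choice of $\pi$.

### D.1 Comparing Scales

Fix $x$, and take $\varphi=\eta_R*\theta_{R,x}$. Then $\omega(\Delta\varphi)=\partial_R\omega_R(x)$. The field $\Phi$ is supported in $B(x,2R)$ and satisfies $[\Phi]_R\le CR^{-d}$. By (15),
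$$|\partial_R\omega_R(x)|\le C\mathfrak m\Big(\int|\theta_R*G|+L^d\operatorname{Err}(R,\Phi)\Big).$$
The integrand is supported in $B(x,KR)$. By (12) and Minkowski's inequality, the expression in parentheses has $L^{2N}$ norm at most $K\nu/R$. Integrating over $R\in[1,\Lambda]$ gives
$$|\omega_1(x)-\omega_\Lambda(x)|\le\mathfrak mY_x,\qquad\|Y_x\|_{2N}\le K\nu. \tag{16}$$

### D.2 Identifying the Coarse Density

Let $f_x=\theta_\Lambda*\theta_{\Lambda,x}$ and $c_x=\int f_x\rho^2/\int\rho^2$. Since $\Delta+\beta\cdot\nabla=\rho^{-2}\operatorname{div}(\rho^2\nabla\,\cdot\,)$, there is a solution of
$$\Delta\varphi+\beta\cdot\nabla\varphi=f_x-c_x .$$
We use the classical bound $|\nabla_y\mathsf G(y,y')|\le C|y-y'|^{1-d}$ for the Green function of $\operatorname{div}(p^2\nabla\,\cdot\,)$ on $\mathbb T$, which follows from the parametrix construction (Miranda, 1970, Chapter III). This bound is invariant under rescaling. It gives the first of the estimates
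$$|\nabla\varphi(y)|\le C(\Lambda+|y-x|)^{1-d},\qquad|\nabla^2\varphi(y)|\le C(\Lambda+|y-x|)^{-d}. \tag{17}$$
The second follows from the first by the interior Schauder estimate on a ball of radius $c(\Lambda+|y-x|)$ (Gilbarg and Trudinger, 2001, Theorem 6.2).

Use (15) with $R=\Lambda$ and $\Phi=\nabla\varphi$. We obtain
$$|\omega_\Lambda(x)-c_x\omega(1)|\le\big|\omega\big((I-M_\Lambda)(\beta\cdot\Phi)\big)\big|+C\mathfrak m\int|\theta_\Lambda*(G-\beta\cdot\Phi)|+\operatorname{Err}(\Lambda,\Phi).$$
By (17),
$$|(I-M_\Lambda)(\beta\cdot\Phi)(y)|\le C(\Lambda/L)(\Lambda+|y-x|)^{-d},$$
so the first term is at most $C\mathfrak m\nu\log n$. By (12) and (17), the integral in the second term has $L^{2N}$ norm at most
$$\frac{K\nu^2}{\Lambda}\int(\Lambda+|y-x|)^{1-d}\,dy\le\frac{K\nu^2L}{\Lambda}=K\nu .$$
Consequently,
$$|\omega_\Lambda(x)-c_x\omega(1)|\le\mathfrak mY_x',\qquad\|Y_x'\|_{2N}\le K\nu. \tag{18}$$

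Put $c_*=\omega(1)/\int\rho^2$, so that $c_x\omega(1)=c_*\rho(x)^2(1+O(\nu))$. Apply Markov's inequality to (16) and (18) on a $\nu$-net of the torus, which has polynomial size. Extend to all $x$ by the Lipschitz bound on $\omega_1$. Outside a negligible event,
$$\sup|\omega_1-c_*\rho^2|\le K\nu(\mathfrak m+c_*).$$
Since $\mathfrak m\le C\sup\omega_1$ and $K\nu\to0$, this implies $\mathfrak m\le Cc_*$. Therefore
$$\omega_1=c_*\rho^2\,(1+O(K\nu))\quad\text{uniformly.} \tag{19}$$

### D.3 Returning to the Vertices

Fix a vertex $y$. Stationarity says that $k\pi(y)$ is the $\pi$-mass of the set $\{x:|x-y|\le\operatorname{rad}(x)\}$. By Lemma 1(i), this set lies between the balls $B(y,\sigma(y)\pm C\varepsilon)$. Hence
$$\pi(g_-)\le k\pi(y)\le\pi(g_+)$$
for two $[0,1]$-valued, $C/\nu$-Lipschitz functions $g_\pm$ supported in $B(y,C)$, with $\int g_\pm=v_d\sigma(y)^d+O(\nu)$.

Let $g$ be either function. Integrating (2) against $\pi$ gives
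$$\pi(g)=\int\omega_1\,a^{-1}Dg+O(2^{-N^3}).$$
The function $Dg$ is bounded and supported in $B(y,K)$. Lemmas 1 and 2 give $Dg=\bar D\bar Pg+O(\varepsilon/\nu)$, and $\varepsilon/\nu=\nu$. Near $y$, the operator $\bar D\bar P$ is within $K/L$ of a convolution of mass one. Thus $\int Dg=\int g+O(K\nu)$. Combining this with (19),
$$k\pi(y)=\frac{c_*\rho(y)^2}{a(y)}\,v_d\sigma(y)^d\,(1+O(K\nu))=2(d+2)v_dc_*\,\rho(y)^{1+2/d}\,(1+O(K\nu)).$$

This holds for all vertices and all stationary distributions on one event of negligible complement. Every stationary distribution is therefore positive at every vertex, so the graph is strongly connected.

Finally, condition on $|\xi|=n$. By Hoeffding's inequality, outside a negligible event,
$$\frac1n\sum_ip(X_i)^{1+2/d}=\int p^{2+2/d}+O(\nu).$$
The identity $\sum_i\pi_i=1$ then determines the common factor and gives $\mathcal E_n(\pi)\le K\nu$. Since $\nu\le k^{-1/(4d+8)}+r^{1/2}$, the theorem follows by choosing $C_d$ and then $A$ sufficiently large. ∎

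## E Proof of Theorem 3

Schauder estimates give $\|u\|_{C^2}\le C$. Let $\varphi(x)=u(x/L)$ and $\Phi=\nabla\varphi$, so that $[\Phi]_\Lambda\le C/L$. We regard $f$ as a function on the rescaled torus. Then
$$L^2a(\Delta\varphi+\beta\cdot\Phi)=\varphi-f .$$

Apply Lemma 4 with $R=\Lambda$. By (12) and (13), outside a negligible event,
$$\sup|M_\Lambda G-\beta\cdot\Phi|\le\frac{K\nu^2}{\Lambda L}+\frac{C\Lambda}{L^3}\le\frac{K\nu}{L^2}.$$
The function $(\varphi-f)/a$ is $C/L$-Lipschitz, so $Q$ changes it by $O(1/L)$. Hence
$$\big(I-L^2(P-I)\big)(\varphi+\chi)=f+\chi+O(K\nu)$$
uniformly. The inverse of the operator on the left is a Markov operator. Therefore, at every vertex,
$$|u_n-\varphi|\le2\sup|\chi|+K\nu. \tag{20}$$

It remains to bound $\chi$. For $m\le N$, put
$$b_m=\sup_{1\le s\le\Lambda}\ \sup_y\ sL\,\|\theta_s*U_\Lambda^m\Phi(y)\|_{2N^2/m}.$$
Write $\Gamma_\Lambda=\Gamma_s+(\Gamma_\Lambda-\Gamma_s)$ and expand at the leftmost factor of the second kind. This gives
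$$\langle\theta_{s,y},U_\Lambda^m\Phi\rangle=\langle\theta_{s,y},U_s^m\Phi\rangle+\sum_{j=1}^{m-1}\int_s^\Lambda\!\!\int\langle\theta_{s,y},U_s^j\zeta_{t,w}\rangle\,\langle\theta_{t,w},U_\Lambda^{m-j}\Phi\rangle\,dw\,dt .$$
The first factor in the integral vanishes unless $|w-y|\le Kt$. By (11), its $L^{2N^2/j}$ norm is at most $C(K_3\nu)^js^{-1}t^{-d}$. Hölder's inequality yields
$$b_m\le C(K_3\nu)^m+K\sum_{j=1}^{m-1}(K_3\nu)^j\,b_{m-j}.$$
By induction, $b_m\le(K_4\nu)^m$ for a suitable $K_4$. Summing over $m$ gives
$$\|\theta_s*G(y)\|_{2N}\le\frac{K\nu}{sL},\qquad1\le s\le\Lambda .$$

Now apply (13) with the kernels $\eta_s$, $\zeta_s$ and $\nabla\zeta_s$, and integrate over $s$. Outside a negligible event,
$$\sup|\mathsf C_\Lambda G|\le\frac{K\nu\Lambda}{L}=K\nu^2,\qquad[\Gamma_\Lambda G]_1\le\frac{K\nu}{L}.$$
Lemma 1(i) and the bound on $\|H\|$ then give $\sup|HV(\Phi+\Gamma_\Lambda G)|\le C\varepsilon/L$. Thus $\sup|\chi|\le K\nu^2$, and (20) gives $\max|u_n-\varphi|\le K\nu$. Conditioning on $|\xi|=n$ completes the proof. ∎
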